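# 'Get a Second Opinion': Imitation under Common Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite population faces a multi-armed bandit that is drawn anew in each round, the same for everyone. Individuals have no memory and imitate after sampling $N$ others. We ask whether one rule can lead them to the action that is best on average, whatever the distribution of these common shocks.

For payoffs in $[0,1]$ such a rule exists if and only if $N\ge 3$. 'Imitate the best' and 'imitate the best average' fail for every sample size. For two actions we characterize all rules that succeed. For any number of actions, the smallest loss that can be guaranteed over $T$ rounds is asymptotically $\ln T/(\alpha N)$, up to a factor arbitrarily close to one. Here $\alpha$ is the proportion that revises in each round.

## 1 Introduction

This paper asks whether a rule of thumb can find the efficient action when everyone's payoffs fluctuate together. Ellison and Fudenberg [3] show that under such *common shocks* the rule 'imitate the best average' does so only for some parameter values, and mainly when samples are small. Schlag [8] points out that without common shocks this conclusion depends on the choice of rule: under idiosyncratic noise, 'imitate the best' finds the efficient action for every sample size. Can a better rule also overcome the common shocks?

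The difficulty is that a sample, however large, only reveals which action is better today. Individuals remember nothing, so any averaging over time must be done by the population shares. We call a rule *shock-proof* if it leads to the efficient actions with probability one for every distribution of shocks with payoffs in $[0,1]$.

We first show that a shock-proof rule must ignore lone observations. When all but one of the individuals in a sample use the same action, the exception must on average be copied as if by a random draw. This remains necessary when noise is idiosyncratic, and even in the normal specification of Ellison and Fudenberg with known variance. In a group of two or three individuals using two actions, someone is always alone. Hence no rule based on single or double sampling is shock-proof.

With three or more observations there are shock-proof rules. For two actions we characterize them and find that all are slow: the payoff lost in round $t$ is asymptotically at least $1/(\alpha Nt)$, even in a bandit that never changes.

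The rule *'get a second opinion'* attains this bound. It reacts only when exactly two individuals dissent from the rest of the sample, and it judges each of them by the payoff of the *other*. It is shock-proof for any number of actions. Its asymptotic loss depends neither on the payoff gaps nor on the size of the shocks, and additional actions raise it by an arbitrarily small factor.

Finally we return to the two rules compared in [8]. For the shocks considered by Ellison and Fudenberg, both succeed under any idiosyncratic noise once they are applied only to groups of four that are evenly split.

In short, efficient learning under arbitrary common shocks is possible without memory. It requires a minimal amount of information, and the unavoidable loss is inversely proportional to the sample size.

## 2 The Setting

Let $A$ be a set of $m\ge2$ actions. A *bandit* $\omega=(P_i)_{i\in A}$ assigns to each action a payoff distribution with mean $\pi_i(\omega)$. An *environment* is a probability distribution over bandits, from which $\omega_0,\omega_1,\dots$ are drawn independently. Let $\bar\pi_i=E\pi_i(\omega)$.

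In round $t$ the proportion $x_i^t$ of an infinite population uses action $i$. Payoffs are drawn from $\omega_t$, independently across individuals. Then a proportion $\alpha\in(0,1]$ may revise. Each revising individual observes the actions and current payoffs of $N$ randomly drawn others. Her *sample* consists of these and herself, so it has $n=N+1$ members.

A *rule* is a measurable map $F:(A\times\mathbb R)^n\to\Delta(A)$ giving her next action. It depends neither on the round nor on the state. We consider imitating rules, which choose only actions that appear in the sample.

An action is *efficient* if it maximizes $\bar\pi_i$ among the actions initially present. A rule *learns* in an environment if, from every initial state, the total share of the efficient actions converges to $1$ almost surely. It is *shock-proof* if it learns in every environment with payoffs in $[0,1]$. If $\bar\pi^*$ is the mean payoff of an efficient action, the *loss* in round $t$ and the total loss are
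$$\ell_t=\bar\pi^*-\sum_i x_i^t\bar\pi_i,\qquad L_T=\sum_{t<T}\ell_t .$$

A shock-proof rule must in particular learn when only two actions are present. For $A=\{1,2\}$ we write $x$ for the share of action 1 and put $d=\pi_1-\pi_2$. Let $f_k(\omega)$ be the probability of choosing action 1, given that exactly $k$ members of the sample use it. Then $x^{t+1}=\Phi_{\omega_t}(x^t)$, where
$$\Phi_\omega(x)=x+\sum_{k=1}^{N}g_k(\omega)\,x^k(1-x)^{n-k},\qquad g_k=\alpha\binom nk\Big(f_k-\frac kn\Big).\tag{1}$$
The $g_k$ are bounded uniformly in $\omega$. The rule *ignores lone observations* in $\omega$ if $g_1(\omega)=g_N(\omega)=0$.

We also use two special kinds of two-armed environments.

- In an *idiosyncratic environment* action $i$ pays $\theta_i+Z$. The noise $Z$ has a fixed distribution on $[0,h]$ for some $h<1$, and the shocks only move $(\theta_1,\theta_2)\in[0,1-h]^2$.
- Given any noise $Z$ with finite mean, let $\omega(\theta)$ be the bandit in which the two actions pay $\theta/2+Z$ and $-\theta/2+Z$. A *mirror environment* of size $\theta>0$ selects $\omega(\theta)$ with probability $p$ and $\omega(-\theta)$ otherwise. With normal noise this is the specification of [3], with the means normalized to sum to zero.

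## 3 Single and Double Sampling

In this section $A=\{1,2\}$. We derive a necessary condition for learning that holds for every $N$ and leaves no useful rule when $N\le2$.

Suppose that $g_1,\dots,g_{k-1}$ vanish on the bandits under consideration. Define
$$\lambda=\ln(1+g_1),\quad \psi(x)=\ln x\qquad\text{if }k=1,$$
$$\lambda=g_k,\quad \psi(x)=-\frac{x^{1-k}}{k-1}\qquad\text{if }k\ge2 .$$
Let $\tilde\lambda$ be defined in the same way, possibly with another $k$, after exchanging the two actions. Whenever $k=1$ we only use environments with finite support. In that case the first two parts of the following lemma are the familiar test by logarithmic growth rates, as in [3].

**Lemma 1** *Let $x^0\in(0,1)$.*

*(i) If $E\lambda<0$, then the probability that $x^t\to0$ tends to one as $x^0\to0$.*

*(ii) If $\lambda$ is bounded, then $\psi(x^t)/t\to E\lambda$ almost surely on the event $\{x^t\to0\}$. If $E\lambda>0$, this event has probability zero.*

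*(iii) Suppose that $E\lambda>0>E\tilde\lambda$, and that with positive probability $\Phi_\omega(x)>x$ for all $x\in(0,1)$. Then $x^t\to1$ almost surely.*

**Proof.** If $\lambda$ is bounded, then $\Phi_\omega(x)>0$ for $x>0$. Moreover, by (1), $\psi(\Phi_\omega(x))-\psi(x)\to\lambda(\omega)$ uniformly in $\omega$ as $x\to0$. Part (ii) follows from the law of large numbers and $\psi\le0$.

For (i), truncate $\lambda$ from below if necessary, keeping $E\lambda<0$. Choose $\epsilon>0$ with $E\lambda+\epsilon<0$, and choose $\bar x>0$ such that the increment of $\psi$ is at most $\lambda+\epsilon$ on $(0,\bar x]$. The random walk with steps $\lambda(\omega_t)+\epsilon$ tends to $-\infty$ and has a finite maximum. If this maximum is at most $\psi(\bar x)-\psi(x^0)$, then $x^t$ stays below $\bar x$ and tends to $0$. The probability of this tends to one as $x^0\to0$.

For (iii), part (i) gives $\epsilon'>0$ such that $x^t\to1$ with probability at least $1/2$ from every state above $1-\epsilon'$. Fix a small $\epsilon>0$. For some $\eta>0$ there is positive probability that $\Phi_\omega(x)>x+\eta$ on all of $[\epsilon,1-\epsilon']$. So the probability of converging to $1$ is bounded away from zero over the states in $[\epsilon,1]$. By Lévy's zero-one law, $x^t\to1$ on almost every path that visits $[\epsilon,1]$ infinitely often. By (ii), almost every path does so for some rational $\epsilon>0$. ■

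**Lemma 2** *Let $\mathcal B$ be a set of bandits on which $g_1,\dots,g_{k-1}$ vanish and on which $d$ takes both signs. If the rule learns in every environment supported on at most two bandits of $\mathcal B$, then $\lambda=c\,d$ on $\mathcal B$ for some constant $c\ge0$.*

**Proof.** By Lemma 1, in these environments $Ed>0$ implies $E\lambda\ge0$, and $Ed<0$ implies $E\lambda\le0$. Every bandit of $\mathcal B$ occurs in such an environment with $Ed>0$, so $\lambda$ is finite.

Let $d(\omega)>0>d(\omega')$. Then $E\lambda$ must vanish at the mixture of $\omega$ and $\omega'$ at which $Ed$ changes sign. This gives $\lambda(\omega)/d(\omega)=\lambda(\omega')/d(\omega')\ge0$. If $d(\omega)=0$, mix $\omega$ with a vanishing weight on a bandit of either sign. This gives $\lambda(\omega)=0$. ■

For $k=1$ the lemma says that a rare action must grow by the factor $e^{cd}$. The next result shows that a finite sample can only produce this factor when $c=0$.

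**Theorem 3** *Suppose that a rule learns*

*(a) in all environments with payoffs in $[0,1]$, or*

*(b) in all idiosyncratic environments, or*

*(c) in all mirror environments with centered normal noise of a given variance $\sigma^2>0$.*

*Then it ignores lone observations in every bandit that occurs in these environments.*

**Proof.** By symmetry it suffices to show that $R=1+g_1=1-\alpha+\alpha nf_1$ equals $1$.

(a) Lemma 2 gives $R=e^{cd}$. Since $f_1$ involves a single draw from $P_1$, it is affine in $\pi_1$ when $P_1$ is a Bernoulli distribution and $P_2$ is fixed. Hence $c=0$.

(b) Lemma 2 gives $R=e^{c(\theta_1-\theta_2)}$ on the bandits without noise. Fix a noise $Z$ on $[0,h]$. Let $Z_s$ equal $Z$ with probability $s$ and $0$ otherwise. Under the noise $Z_s$ the lemma gives $R=e^{c(s)(\theta_1-\theta_2)}$, with $c(0)=c$.

Now $R$ is a polynomial in $s$ of degree at most $n$. So for small $\theta>0$ both $e^{c(s)\theta}$ and its $(n+1)$-th power are polynomials of degree at most $n$. Hence $c(s)$ is constant, and the same $c$ applies to every noise.

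It remains to show that $c=0$. Take $Z\equiv h=1/(n+1)$ and $\theta_2=0$, and put $b=e^{ch}$. For $j=0,\dots,n+1$, let $R_j(s)$ be the value of $R$ when action 1 pays $jh$ for certain and action 2 pays $Z_s$. This is a polynomial in $s$ of degree at most $N$. Choosing $\theta_1=jh$ gives
$$(1-s)R_j+sR_{j+1}=b^j\qquad(j=0,\dots,n).$$
The polynomials $\chi_j=(1-s+sb)R_j-b^j$ therefore satisfy $(1-s)\chi_j=-s\chi_{j+1}$. It follows that
$$(1-s)^{n+1}\chi_0=(-s)^{n+1}\chi_{n+1}.$$
So $s^{n+1}$ divides $\chi_0$, which has degree at most $n$. Thus $\chi_0=0$, that is, $(1-s+sb)R_0=1$ for all $s$. This forces $b=1$.

(c) Write $R(\theta)$ for the value of $R$ in $\omega(\theta)$. Lemma 2, applied to $\{\omega(\theta),\omega(-\theta)\}$, gives
$$R(\theta)R(-\theta)=1.\tag{2}$$
Let $U_0,\dots,U_N$ be independent centered normal variables with variance $\sigma^2$. A change of measure gives, for some bounded function $B$,
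$$R(\theta)=E\Big[B(U)\exp\Big(\frac{\theta(U_0-U_1-\dots-U_N)}{2\sigma^2}-\frac{n\theta^2}{8\sigma^2}\Big)\Big].$$
So $R$ extends to an entire function with $|R(\theta)|\le\sup|B|\cdot\exp\big(n(\operatorname{Im}\theta)^2/8\sigma^2\big)$. Identity (2) then holds in the whole complex plane, and $R$ has no zeros.

By Hadamard's factorization theorem, an entire function of order at most two without zeros is the exponential of a polynomial of degree at most two. Thus $\ln R$ is such a polynomial on the real line. It is odd by (2) and bounded above, so it is zero. ■

**Corollary 4** *If $N\le2$, no rule satisfies (a), (b) or (c). In particular no rule is shock-proof. For any $N$, $\alpha$ and $\sigma$, and for all sizes $\theta$ outside a discrete set, 'imitate the best' and 'imitate the best average' each fail in some normal mirror environment of size $\theta$.*

**Proof.** If $N\le2$ and $g_1=g_N=0$, then $\Phi_\omega$ is the identity. For the two named rules, $R(\theta)\to1+\alpha N$ as $\theta\to\infty$. By the proof of (c), equation (2) cannot hold identically. Its solutions are therefore isolated. ■

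**Remark 1** Part (c) does not extend to every known noise distribution. Under standard Gumbel noise, a lone individual with advantage $\theta$ has the highest payoff with probability $e^\theta/(N+e^\theta)$. For 'imitate the best' with $N\ge2$ and $\alpha=1-1/N$ this gives $R(\theta)=(1+Ne^\theta)/(N+e^\theta)$, which satisfies (2). This rule strictly increases the share of the better action under idiosyncratic noise ([8], Theorem 7). By Lemma 1(iii) it learns in every mirror environment with this noise.

## 4 Multiple Sampling

From now on $N\ge3$.

### 4.1 Shock-Proof Rules for Two Actions

**Theorem 5** *Let $A=\{1,2\}$. A rule is shock-proof if and only if the following two conditions hold on the bandits with payoffs in $[0,1]$.*

*(i) If $d(\omega)\ne0$, then $\Phi_\omega(x)-x$ has the sign of $d(\omega)$ for all $x\in(0,1)$.*

*(ii) There are indices $2\le k\le l\le N-1$ and constants $c,c'>0$ such that $g_k=cd$, $g_l=c'd$, and $g_j=0$ for $j<k$ and for $j>l$.*

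**Proof.** Let the rule be shock-proof. If the bandit is always $\omega$ and $d(\omega)\neq0$, then $\Phi_\omega$ can have no interior fixed point. So $\Phi_\omega(x)-x$ has constant sign, which must be that of $d(\omega)$. This is (i).

Let $k$ and $l$ be the first and last indices $j$ for which $g_j$ is not identically zero. Theorem 3 gives $2\le k\le l\le N-1$. Lemma 2, applied to each of the two actions, gives (ii).

Conversely, assume (i) and (ii), and let $Ed>0$. Then $E\lambda=cEd>0$ and $E\tilde\lambda=-c'Ed<0$, and $d>0$ with positive probability. Lemma 1(iii) gives $x^t\to1$. The case $Ed<0$ is symmetric, and if $Ed=0$ both actions are efficient. ■

Condition (i) is what learning requires without shocks. Condition (ii) is the additional requirement, and it limits the speed of learning.

**Theorem 6** *Consider a shock-proof rule and any environment with payoffs in $[0,1]$. If exactly two actions are present and only one of them is efficient, then almost surely*
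$$\liminf_{t\to\infty}\ t\,\ell_t\ \ge\ \frac1{\alpha N}.$$

**Proof.** Let $Ed<0$, so that $x^t\to0$ and $\ell_t=|Ed|\,x^t$. With $k$ and $c$ as in Theorem 5, Lemma 1(ii) gives $(x^t)^{1-k}/t\to(k-1)c\,|Ed|$. If $k\ge3$, then $t\ell_t\to\infty$. If $k=2$, then $t\ell_t\to1/c$. Since $f_2\ge0$ we have $g_2\ge-\alpha N$, and a bandit with $d=-1$ shows that $c\le\alpha N$. ■

Consequently, a rule that eliminates the worse action at a geometric rate in even one fixed two-armed bandit is not shock-proof. The proportional imitation rule [9] is an example.

### 4.2 'Get a Second Opinion'

We now allow any number of actions, with payoffs in $[0,1]$. Fix $\beta\in[0,1)$. The rule *'get a second opinion'*, denoted $F_\beta$, is defined as follows.

> Keep your action unless some action $k$ is used by exactly $N-1$ of the $N+1$ members of your sample. In that case let $\bar u$ be the average payoff of the users of $k$, and let $u_1,u_2$ be the payoffs of the two remaining members, the *dissenters*. Put $b=1$ if the dissenters use the same action, and $b=\beta$ otherwise. Imitate the first dissenter with probability $(1+b(u_2-\bar u))/n$ and the second with probability $(1+b(u_1-\bar u))/n$. With the remaining probability choose $k$.

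The two probabilities are nonnegative and sum to at most $4/n\le1$. The action $k$ is unique unless $N=3$ and the sample splits two against two, and then both choices of $k$ give the same behavior.

A lone user's own payoff never affects her chance of being imitated. This protects a rare action from its own bad luck. The parameter $\beta$ lets rare actions testify against each other, so that inferior ones are eliminated jointly.

Put $\kappa=\alpha N$, and let $\mu=\sum_jx_j\pi_j$ be the current average payoff.

**Lemma 7** *Under $F_\beta$ the next state is $x_i'=x_i(1+\xi_i)$, where*
$$\frac{\xi_i}{\kappa}=x_i\sum_kh_{ik}x_k^2(\pi_i-\pi_k)+\beta\sum_kx_k^{N-1}(\mu-\pi_k)+\beta x_i^{N-2}(\pi_i-\mu).\tag{3}$$
*Here $h_{ik}=(1-\beta)(x_i^{N-3}+x_k^{N-3})$ if $N\ge4$, and $h_{ik}=1-2\beta$ if $N=3$. Moreover $x_i'\ge m^{1-N}x_i$, and*
$$\sum_i\pi_i(x_i'-x_i)\ge(1-\beta)\kappa\sum_{i<k}\max\{x_i,x_k\}^{N-3}x_i^2x_k^2(\pi_i-\pi_k)^2.\tag{4}$$

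**Proof.** Given the composition of a sample, the revising individual is equally likely to be any of its members. Keeping one's action is therefore equivalent to copying each member with probability $1/n$, which leaves the state unchanged. We add up the deviations from this benchmark.

A sample with $N-1$ users of $k$ and two users of $i$ has probability $\binom n2x_k^{N-1}x_i^2$. On average it moves the probability $2(\pi_i-\pi_k)/n$ from $k$ to $i$. A sample with dissenters using $i$ and $j\ne i$ has probability $nNx_k^{N-1}x_ix_j$, and it moves $\beta(\pi_j-\pi_k)/n$ from $k$ to $i$. The resulting flow from $k$ to $i$ is
$$\kappa\,x_k^{N-1}x_i\big[(1-\beta)x_i(\pi_i-\pi_k)+\beta(\mu-\pi_k)\big].$$
Subtract the outflows of $i$ from its inflows. For $N=3$ the even splits have been counted twice, so also subtract $\kappa\sum_kx_i^2x_k^2(\pi_i-\pi_k)$. This gives (3).

An individual keeps her action whenever the $N$ others all use the same action. This has probability $\sum_kx_k^N\ge m^{1-N}$.

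Finally, multiply (3) by $\kappa x_i(\pi_i-\mu)$ and sum over $i$. The left side of (4) then equals
$$\kappa\sum_{i<k}h_{ik}x_i^2x_k^2(\pi_i-\pi_k)^2+\kappa\beta\sum_ix_i^{N-1}(\pi_i-\mu)^2 .$$
This proves (4) for $N\ge4$. For $N=3$ use in addition
$$\sum_{i<k}x_i^2x_k^2(\pi_i-\pi_k)^2\le\Big(\sum_kx_k^2\Big)\sum_ix_i^2(\pi_i-\mu)^2\le\sum_ix_i^2(\pi_i-\mu)^2.\qquad■$$

**Theorem 8** *'Get a second opinion' is shock-proof for every $N\ge3$, $\alpha\in(0,1]$, $\beta\in[0,1)$ and any number of actions.*

Most of the proof deals with inferior actions that have the same mean but different shocks. Their fluctuations are passed on to a rare efficient action through $\beta$, and we must show that they cannot drive it out.

**Proof.** Delete the actions that are not initially present. For $B\subseteq A$ write $x_B=\sum_{i\in B}x_i$. A *level* is a maximal set of actions with the same $\bar\pi_i$.

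*Step 1: The population settles on one level.* Since (3) is linear in $\pi$, the expected next state is obtained by replacing $\pi$ with $\bar\pi$. By (4), $\sum_i\bar\pi_ix_i^t$ is a bounded submartingale. Hence it converges, and almost surely
$$\sum_t\max\{x_i^t,x_k^t\}^{N-3}(x_i^tx_k^t)^2<\infty\quad\text{whenever }\bar\pi_i\ne\bar\pi_k.\tag{5}$$
Every limit point of $(x^t)$ is thus supported in a single level, and the limit of the submartingale determines this level. So $x_S^t\to1$ for some level $S$.

*Step 2: The growth of rare actions.* Fix a level $S$. Call two actions *twins* if $\pi_i=\pi_j$ almost surely. Given a state $x$, let $C$ be a class of twins in $S$ with the largest total share, and let $\pi_C$ be the common value of $\pi_i$ on $C$. Put
$$\rho=1-x_C,\qquad z=1-x_S\le\rho,\qquad d_j=\pi_j-\pi_C,\qquad D=\sum_jx_jd_j .$$
In what follows, $E$ averages over the current bandit for given $x$, and $\Delta$ denotes the change in one round. The constants in $O(\cdot)$ and the constant $\delta>0$, which may change from line to line, depend only on the rule, on $\alpha$ and on the environment.

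The right side of (3) is a combination of the products $x_jx_k(\pi_j-\pi_k)$, with coefficients that are polynomials in $x$. Such a product vanishes if $j,k\in C$, and it has mean zero if $j,k\in S$. Therefore
$$\xi_i=O(\rho),\qquad E\xi_i=O(z).\tag{6}$$
Now let $\rho\le1/2$ and $i\notin C$. Collecting in $r_i$ the terms of (3) that carry a further factor $x_j$ with $j\notin C$, we get
$$\xi_i=aD+c\,x_id_i+r_i,\qquad r_i=O(\rho^2),\qquad Er_i=O(\rho z).\tag{7}$$
Here, with $s=\sum_{k\in C}x_k^{N-1}$,
$$a=\beta\kappa s,\qquad c=\begin{cases}(1-\beta)\kappa s&\text{if }N\ge4,\\ (1-\beta)\kappa s+\beta\kappa(1-s)&\text{if }N=3.\end{cases}$$
These coefficients do not depend on $i$. We have $0\le a\le\kappa$ and $\delta\le c\le\kappa$.

*Step 3: A function with positive drift.* Suppose that the set $U$ of actions above the level $S$ is not empty. We must show that $z\to0$ has probability zero.

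Partition $A\setminus C$ into *blocks*: the set $W=A\setminus S$, whose share is $z$, and the single actions $j\in S\setminus C$. For $q\in(0,1/2]$ define
$$\varphi=\sum_{\text{blocks }B}x_B^{\,q},\qquad V_0=\ln x_U-\frac{1-q}2\Big(\ln z+\frac1q\ln\varphi\Big).$$
Since $x_U\le z\le\varphi^{1/q}$, we have $V_0\le q\ln z$. We claim that $q$, $\rho_0>0$ and $\delta_1>0$ can be chosen such that
$$E\Delta V_0\ge\delta_1(z+\rho^2)\quad\text{whenever }\rho<\rho_0.\tag{8}$$

For small $\rho$ the class $C$ is still the largest in the next round. Let $\xi_B=\Delta x_B/x_B$, and define the weights
$$w_W=\frac{1-q}2\Big(1+\frac{z^q}\varphi\Big),\qquad w_j=\frac{1-q}2\cdot\frac{x_j^q}\varphi\quad(j\in S\setminus C).$$
They sum to $1-q$, and $1/4\le w_W\le1-q$. We use $\Delta\ln\varphi\le\Delta\varphi/\varphi$ and the expansion
$$\frac{(1+u)^q-1}q=u-\frac{1-q}2u^2+O(|u|^3),$$
which is uniform in $q$. Together with (6) they give
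$$\Delta V_0\ge\Big(\xi_U-\sum_Bw_B\xi_B\Big)+\frac12\Big(\sum_Bw_B\xi_B^2-\xi_U^2\Big)-O(q\rho^2+\rho^3).\tag{9}$$

Consider the first bracket. Let $y=z-x_U$ be the share of the actions below $S$, so that $ED\ge-y$. Put
$$P=\sum_{i\in U}x_i^2\,Ed_i\ge\delta x_U^2,\qquad Q=-\sum_{i\in W\setminus U}x_i^2\,Ed_i\ge\delta y^2 .$$
By (7), and since $Ed_j=0$ on $S$, the mean of the first bracket is
$$qa\,ED+c\Big(\frac P{x_U}-w_W\frac{P-Q}z\Big)+O(\rho z)\ \ge\ -q\kappa y+\delta\Big(q(z-y)+\frac{y^2}z\Big)-O(\rho z).$$
Minimizing over $y$ shows that it is at least
$$\delta qz-O(q^2z)-O(\rho z).\tag{10}$$

Consider the second bracket. Let $D_0=\sum_jx_jd_j$, where $j$ now ranges over $S\setminus C$. Up to errors $O(z+\rho^2)$, equation (7) gives $\xi_U=\xi_W=aD_0$ and $\xi_j=aD_0+cx_jd_j$. So the second bracket equals
$$-qa^2D_0^2+2acD_0\sum_jw_jx_jd_j+c^2\sum_jw_jx_j^2d_j^2+O(\rho z+\rho^3).$$
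We show that its mean is at least
$$\delta\rho^2-O(q\rho^2)-O(\rho z+\rho^3).\tag{11}$$
If $W$ is a largest block, then $\rho\le mz$. All terms are then $O(\rho z)$, and so is $\rho^2$, which gives (11).

Otherwise let $l\in S\setminus C$ be a largest block. Then $x_l\ge\rho/m$ and $w_l\ge1/(4m)$. Since $u(1-u^q)\le q$ on $[0,1]$, we have $0\le(w_l-w_j)x_j\le qx_l$. The second term therefore equals $2ac\,w_lD_0^2+O(q\rho^2)$, which is at least $-O(q\rho^2)$. The third term has mean at least $c^2w_lx_l^2Ed_l^2\ge\delta\rho^2$, because $l$ is not a twin of the actions in $C$. The first term is $O(q\rho^2)$. This proves (11).

Combining (9), (10) and (11),
$$E\Delta V_0\ge(\delta-O(q))(qz+\rho^2)-O(\rho)(z+\rho^2).$$
Choosing first $q$ and then $\rho_0$ small gives (8).

*Step 4: The remaining states.* Let $H=\sum_{C'}x_{C'}^2$, summed over all classes of twins in $S$. Suppose that $z=0$ and $\rho\ge\rho_0$. By (6) the shares have no drift, so $E\Delta H=\sum_{C'}E(\Delta x_{C'})^2$. This is positive. Otherwise $\sum_i\pi_i\Delta x_i=0$ almost surely, which contradicts (4) because two actions that are not twins are present. By continuity and compactness, there is $\delta_2>0$ such that $E\Delta H\ge\delta_2$ whenever $\rho\ge\rho_0$ and $z$ is small.

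The increments of $V_0$ are bounded. Indeed, by Lemma 7 each share changes by a factor bounded away from zero and infinity, hence so does $\rho$, and $\varphi$ is within a constant factor of $\rho^q$. So we can choose $K>0$ such that
$$V=V_0+KH$$
satisfies $E\Delta V\ge1$ whenever $\rho\ge\rho_0$ and $z$ is small.

If $\rho<\rho_0$, then (6) and $\Delta x_C=-\sum_{i\notin C}x_i\xi_i$ give $E\Delta x_{C'}=O(\rho z)$ for every class $C'$. By convexity, $E\Delta H\ge-O(\rho z)$. Since $\rho z\le\sqrt z\,(z+\rho^2)$, inequality (8) gives $E\Delta V\ge\delta_1\rho^2/2$ for small $z$. In this region $|\Delta V|$ is at most a constant times $\rho$.

Hence there are $z_0,\delta_3>0$ such that $E\Delta V\ge\delta_3E(\Delta V)^2$ in all interior states with $z<z_0$. As $e^{-u}\le1-u+u^2$ for $|u|\le1$, it follows that $Ee^{-\epsilon\Delta V}\le1$ in these states for some $\epsilon>0$.

Start the process $e^{-\epsilon V}$ in any round and stop it when $z\ge z_0$. It is a nonnegative supermartingale, and so it is almost surely bounded. But $V\le q\ln z+K$, so $z\to0$ would imply $e^{-\epsilon V}\to\infty$. Thus $z\to0$ has probability zero, and the level in Step 1 is almost surely the highest one. ■

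Next we compute the loss.

**Theorem 9** *Suppose that the efficient action is unique and that $r\ge1$ other actions are initially present. Under $F_\beta$, almost surely,*
$$L_T=\frac{r}{1-\beta+\beta r}\cdot\frac{\ln T}{\alpha N}+O(1).$$

**Proof.** Let action 1 be efficient. In this proof constants may depend on the path, and $\asymp$ means equality up to positive constant factors.

By Theorem 8, $\rho_t=1-x_1^t\to0$. By (5), $\sum_t\rho_t^2<\infty$. Apply (7) with $S=C=\{1\}$. As $s=1-O(\rho)$, we may take $a=\beta\kappa$ and $c=(1-\beta)\kappa$, and obtain for $j\ne1$
$$\Delta\ln x_j=a\sum_{i\ne1}x_id_i+c\,x_jd_j+O(\rho^2).$$
The martingales $\sum_tx_i^t(d_i(\omega_t)-Ed_i)$ converge, because their conditional variances are summable. Let $L_{j,T}=|Ed_j|\sum_{t<T}x_j^t$, so that $L_T=\sum_{j\neq1}L_{j,T}$. Summing over rounds gives
$$x_j^T\asymp\exp(-aL_T-cL_{j,T}).$$
It follows that $e^{cL_{j,T+1}}-e^{cL_{j,T}}\asymp e^{-aL_T}$, and hence
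$$e^{cL_{j,T}}\asymp1+\sum_{t<T}e^{-aL_t}.$$
The right side does not depend on $j$, so $L_{j,T}=L_T/r+O(1)$. With $\gamma=a+c/r$ we get $x_j^T\asymp e^{-\gamma L_T}$, and therefore $e^{\gamma L_{T+1}}-e^{\gamma L_T}\asymp1$. Thus $\gamma L_T=\ln T+O(1)$. ■

Define the *loss coefficient* of a shock-proof rule as the smallest $\Lambda\le\infty$ such that $\limsup_T L_T/\ln T\le\Lambda$ almost surely, for all environments with payoffs in $[0,1]$ and all initial states with a unique efficient action.

**Corollary 10** *For any number of actions and any $N\ge3$, the infimum of the loss coefficient over all shock-proof rules is $1/(\alpha N)$. For two actions it is attained.*

**Proof.** Theorem 6 gives the lower bound. The factor $r/(1-\beta+\beta r)$ in Theorem 9 equals $1$ for $r=1$ and is at most $1/\beta$ for all $r$. Let $\beta\to1$. ■

With $\beta=0$ the loss is proportional to the number of inferior actions. Judging a lone action by the payoff of an unrelated lone action removes this factor.

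### 4.3 'Imitate the Best' and 'Imitate the Best Average' in Even Splits

The rule $F_\beta$ needs payoff bounds and a randomizing device. In mirror environments neither is necessary. The *even split* version of either rule in the title looks only at the individual herself and the first three others in her sample. If two of these four use each action, she adopts the action with the higher maximal payoff, or with the higher average payoff, respectively. In all other cases, including ties, she keeps her action.

**Theorem 11** *For any $N\ge3$ and $\alpha\in(0,1]$, both even split rules learn in every mirror environment, whatever the noise.*

**Proof.** Let $X$ be the difference of two independent copies of the maximum, or of the average, of two noise terms. Then $X$ is symmetric, and $\eta=\Pr(-\theta<X\le\theta)>0$. In an even split, action 1 is chosen with probability $(1+\eta)/2$ under $\omega(\theta)$ and $(1-\eta)/2$ under $\omega(-\theta)$. Hence
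$$\Phi_{\omega(\pm\theta)}(x)=x\pm3\alpha\eta\,x^2(1-x)^2 .$$
With $k=2$ we get $E\lambda=-E\tilde\lambda=3\alpha\eta(2p-1)$. Lemma 1(iii) applies when $p\neq1/2$, and for $p=1/2$ both actions are efficient. ■

Together with Corollary 4, this shows that in the specification of Ellison and Fudenberg some rule learns for all shock parameters if and only if $N\ge3$.

### 4.4 Unbounded and Seasonal Shocks

Theorem 8 assumes that payoffs are bounded and that shocks are independent over time. Neither assumption can simply be dropped.

**Proposition 12** *Let $A=\{1,2\}$ and let $N$ be arbitrary.*

*(i) No rule learns in all environments that consist of two noiseless bandits with arbitrary real payoffs.*

*(ii) No rule leads, from every interior state, to the action with the higher time average of expected payoffs whenever two Bernoulli bandits alternate deterministically.*

**Proof.** (i) Some $g_k$ is not identically zero on the noiseless bandits. For the first such $k$, Lemma 2 gives $\lambda=cd$ with $c>0$. This is impossible, since $\lambda$ is bounded above and $d$ is not.

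(ii) Let $\omega$ and $\omega'$ alternate. As in the proof of Theorem 5(i), $\Phi_{\omega'}(\Phi_\omega(x))-x$ must have the sign of $d(\omega)+d(\omega')$ on $(0,1)$ whenever this sum is not zero. Now let $\omega$ have means $(2/3,1/3)$ and $\omega'$ have means $(1/3,2/3)$. By continuity in the means, $\Phi_{\omega'}\circ\Phi_\omega$ is the identity. Degrees of polynomials multiply under composition, so $\Phi_\omega$ has degree one. It fixes $0$ and $1$, so it is the identity. The rule then fails when $\omega$ alternates with itself. ■

## 5 Discussion

Our question comes from the discussion in Schlag [8], and so does the approach of asking that one rule work in a whole class of bandits. The model of common shocks is due to Ellison and Fudenberg [3], who fix the rule and vary the parameters. Their finding that efficiency favors small samples is a property of the rule they study. When the rule may be chosen, samples of one or two are the only ones that fail, and doubling the sample halves the asymptotic loss. Idiosyncratic noise, which makes learning easy in [8], does not lower the required sample size here.

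Earlier remedies for common shocks give individuals more than a finite sample of current outcomes. In Ellison and Fudenberg [2] they observe the population shares, and efficiency obtains when the weight placed on popularity suits the distribution of shocks. Mertikopoulos and Viossat [6] show that dominated strategies can survive imitation under payoff shocks, and they restore elimination by letting individuals use cumulative payoffs. Lamberton, Pagès and Tarrès [4] and Oyarzun and Ruf [7] obtain almost sure convergence of related learning processes from shrinking step sizes.

'Get a second opinion' also works through shrinking steps, although no individual keeps track of time or of the state. A rare action changes its share only when a second dissenter appears, and this becomes less likely as the population approaches agreement. The idea of steps that are quadratic in an action's share is not ours. Denisov and Walton [1] use it to obtain logarithmic regret for a single learner who stores a probability vector. For $N=3$ and $\beta=0$, the direction of motion in (3) is that of the log-barrier dynamics (see Mertikopoulos and Sandholm [5]). What we add is that a slowdown of this kind is forced on every rule with a finite sample, together with the minimal sample size, the characterization and the optimal constant.

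The lower bound in Corollary 10 is a worst case bound, derived from states with two actions. We do not know whether the infimum is attained for three or more actions. Our results also rely on the population being infinite. In a finite population, an action that is ignored while it is rare can be lost by chance.

## References

[1] D. Denisov and N. Walton, "Regret Analysis of a Markov Policy Gradient Algorithm for Multi-arm Bandits," arXiv:2007.10229, 2020.

[2] G. Ellison and D. Fudenberg, Rules of Thumb for Social Learning, *J. Polit. Econ.* **101** (1993), 612-643.

[3] G. Ellison and D. Fudenberg, Word-of-Mouth Communication and Social Learning, *Quart. J. Econ.* **110** (1995), 93-125.

[4] D. Lamberton, G. Pagès and P. Tarrès, When Can the Two-Armed Bandit Algorithm Be Trusted?, *Ann. Appl. Probab.* **14** (2004), 1424-1454.

[5] P. Mertikopoulos and W. H. Sandholm, Learning in Games via Reinforcement and Regularization, *Math. Oper. Res.* **41** (2016), 1297-1324.

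[6] P. Mertikopoulos and Y. Viossat, Imitation Dynamics with Payoff Shocks, *Int. J. Game Theory* **45** (2016), 291-320.

[7] C. Oyarzun and J. Ruf, Convergence in Models with Bounded Expected Relative Hazard Rates, *J. Econ. Theory* **154** (2014), 229-244.

[8] K. H. Schlag, "'Imitate Best' vs 'Imitate Best Average'," Mimeo, University of Bonn, 1996.

[9] K. H. Schlag, Why Imitate, and If So, How? A Boundedly Rational Approach to Multi-armed Bandits, *J. Econ. Theory* **78** (1998), 130-156.
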